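# A Dichotomy for Quiver Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate sections of a quiver representation are computed by solving linear systems in its Laplacian. These systems are easy for orthogonal edge maps, and as hard as arbitrary sparse systems for certain other choices. We show that one inequality, which measures the failure of the star–triangle transformation, separates the two behaviours. Every class of sheaves with bounded stalks that is closed under two-terminal reduction either has a truly subquadratic solver or is complete for sparse linear systems. When the restriction maps are surjective, we determine all classes satisfying the inequality. They are exactly the classes that admit Kron reduction up to a constant factor, and they can be solved in nearly linear time. Consequently, for every matrix group $G$, the Laplacians with edge maps in $G$ are either solvable in nearly linear time or complete, according to an explicit algebraic criterion.

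## 1. Introduction

Sumray, Harrington and Nanda [SHN] attach a Laplacian $L$ to a quiver representation, and use its low eigenvectors to select features that are consistent across overlapping subsets of a dataset. Finding these eigenvectors calls for repeated solves in $L+\alpha I$ with $\alpha>0$ small [SHN, §7.1]. For graphs, such solves take nearly linear time [ST]. One explanation is *Kron reduction*: eliminating a vertex from a graph Laplacian leaves another graph Laplacian.

A small example shows what can change for quivers. Place $\mathbb R^2$ at every vertex of a star with three leaves, and eliminate the centre $z$ from the energy
$$\|g_1z-x_1\|^2+\|g_2z-x_2\|^2+\|g_3z-x_3\|^2 .$$
If the $g_i$ are rotations, the result is the energy of a triangle. Suppose instead that they are the shears $(z_1,z_2)\mapsto(z_1+tz_2,z_2)$ with $t=-N,0,N$. For large $N$, the first coordinates $\xi_i$ of any two leaves can then be prescribed almost for free, yet all three together pay at least $(\xi_1-2\xi_2+\xi_3)^2/6$. No triangle behaves like this. The star performs an addition, and copies of it can be wired into any linear system.

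### This Paper

We address the following question.

> *For which collections of edge maps is Kron reduction possible up to a constant factor, and for which can the Laplacian be inverted faster than a general sparse matrix?*

Both halves have been studied for particular collections. Hansen and Ghrist [HG, §4.2] showed that exact Kron reduction fails for general sheaves and succeeds for stalks of dimension one. It also succeeds at a vertex whose restriction maps are equal multiples of isometries, provided that loops may be created [SHN, Proposition 6.9].

Nearly linear solvers are known for one-dimensional stalks [DS] and for unitary edge maps [KLPSS]. In the other direction, Kyng and Zhang [KZ] proved that two-commodity Laplacians, truss matrices and total variation matrices are as hard as general sparse systems, and [DKPZ] added Laplacians of 2-complexes. For general sparse systems the best bounds known to us are quadratic (see [K]).

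Our aim is a criterion that covers every collection at once, in the manner of the dichotomy theorems for constraint satisfaction [TZ]. The criterion asks whether the energy seen by three terminals is bounded by a constant times the energies seen by pairs of them. It is a metric counterpart of the property by which Baker and Pixley [BP] characterised majority operations.

### Summary of Results

A *class* $\mathcal C$ is any set of permitted edge energies $\|ax-by\|^2$ on finitely many stalks. An instance with $m$ edges may use any quiver and any positive weights. We write $K(\mathcal C)\in[0,\infty]$ for the best constant in the three-terminal inequality. The *closure* of $\mathcal C$ permits every two-terminal network as a single edge. A class is *complete* if general sparse least squares reduces to it with logarithmic overhead. Precise definitions are in §2.

**Theorem (I).** *Every closed class is either complete or solvable in $O(m^{2-\delta}\log(1/\varepsilon))$ operations for some $\delta>0$. Every class with $K(\mathcal C)<\infty$ has such a solver.*

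Nothing is assumed here about the restriction maps. The full statement is Theorem 4.3.

Call a class *block conformal* if its stalks split into blocks that every edge matches up by similarities (Definition 5.1).

**Theorem (II).** *For a class $\mathcal C$ with surjective restriction maps, the following are equivalent:*

1. *$K(\mathcal C)<\infty$;*
2. *$\mathcal C$ is block conformal;*
3. *every Kron reduction of every instance is within a fixed factor of a sheaf Laplacian on the remaining vertices.*

*If these hold, then $\mathcal C$ is solvable in nearly linear time. Otherwise its closure is complete.*

This is proved in §5. The fast solver is assembled from [DS] and [KLPSS]. The main content is the converse: among surjective classes there is no other source of approximate Kron reduction. For groups, no closure is needed.

**Theorem (III).** *Let $G$ be any subgroup of $\mathrm{GL}_d(\mathbb R)$, and consider weighted representations with edge maps in $G$. If $G$ permutes the summands of some decomposition of $\mathbb R^d$, acting between them by similarities for suitable inner products, then their Laplacians are solvable in nearly linear time. Otherwise they are complete.*

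Theorem 6.1 also allows matrix weights, and Theorem 6.3 treats finitely many edge maps.

All operation counts refer to exact real arithmetic. We do not know whether the exponent in Theorem (I) can always be lowered to $1+o(1)$.

### Outline

We set up classes and their distortion in §2. Unbounded distortion is turned into hardness in §3, and bounded distortion into an algorithm in §4. The classification occupies §5, and §6 applies it to structure groups and feature selectors. Appendix A lists the results on solvers that we use.

## 2. Classes of Sheaves and Kron Reduction

A *form* is a positive semidefinite quadratic form on a real vector space, identified with its matrix. We write $q\lesssim q'$ if $q\le Cq'$ for a constant depending only on the class and on data fixed with it. We write $q\approx q'$ if this holds in both directions.

**Definition 2.1.** Fix finitely many Euclidean spaces $V_i$ of dimension at most $d$, whose indices we call *sorts*. An **edge type** from $i$ to $j$ is a form $q(x,y)=\|ax-by\|^2$ on $V_i\oplus V_j$, with *restriction maps* $a$ and $b$. A **class** $\mathcal C$ is a set of edge types.

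A **$\mathcal C$-sheaf** is a finite quiver with a sort at each vertex and, on each edge $e$, a positive multiple $q_e$ of a type in $\mathcal C$ with the appropriate sorts. Loops carrying a positive multiple of $\|x_v\|^2$ are also allowed.

As in [SHN, §6.1], a sheaf has a total space, a boundary operator $B$, a Laplacian $L=B^*B$ and an energy
$$\mathcal E(x)=\|Bx\|^2=\sum_e q_e(x_{s(e)},x_{t(e)}).$$
Quiver representations are the case $b=\mathrm{id}$.

To **solve** $\mathcal C$ to accuracy $\varepsilon<1/2$ means the following. We are given a $\mathcal C$-sheaf with $m$ edges and no isolated vertices, a number $\alpha>0$ and a vector $f$. With $M=L+\alpha I$, we must find $\tilde x$ such that $\|\tilde x-M^{-1}f\|_M\le\varepsilon\|M^{-1}f\|_M$.

**Definition 2.2.** Let $A$ be an integer matrix with $\nu$ nonzero entries and no zero row or column, and let $\Pi$ be the orthogonal projection onto its image. Let $R\ge2$ bound $\nu$, the moduli of the entries and the reciprocals of the nonzero singular values.

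The class $\mathcal C$ is **complete** if, for all such $A$ and all $c$, a vector $\xi$ with $\|A\xi-\Pi c\|\le\varepsilon\|\Pi c\|$ can be found by $O(\log(1/\varepsilon))$ solves to accuracy $1/4$ on a $\mathcal C$-sheaf with $O(\nu\log R)$ edges, using $O(\nu\log R)$ further operations per solve. The reduction may use finitely many real constants that depend on $R$ but not on $A$ or $c$.

This is the least squares problem of [KZ].

**Definition 2.3.** The **Kron reduction** of a sheaf onto a set $T$ of *terminals* is the form $\mathcal E_T$ obtained by minimising $\mathcal E$ over the vertices outside $T$. For $|T|=3$, the **distortion** is the least $K\in[0,\infty]$ with
$$\mathcal E_T\le K\sum_{S\subset T,\ |S|=2}\mathcal E_S .$$
Let $K_s(\mathcal C)$ be the supremum of the distortion over $\mathcal C$-sheaves with at most $s$ edges, and put $K(\mathcal C)=\sup_sK_s(\mathcal C)$.

The **closure** $\overline{\mathcal C}$ consists of the reductions of $\mathcal C$-sheaves onto two terminals. We call $\mathcal C$ *closed* if $\overline{\mathcal C}=\mathcal C$. Substituting networks for edges shows that $\overline{\mathcal C}$ is closed and that $K(\overline{\mathcal C})=K(\mathcal C)$. Reductions onto one terminal are available as loops in $\overline{\mathcal C}$, by adding an isolated second terminal.

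**Remark 2.4.** Suppose that $|T|=3$ and that some sheaf on the vertex set $T$ has energy $\mathcal E'$ with $\mathcal E'\le\mathcal E_T\le K\mathcal E'$. Write $\mathcal E'=\sum_Sq_S$, where $q_S$ depends only on the pair $S$. From $q_S\le\mathcal E_T$ we get $q_S\le\mathcal E_S$, so the distortion is at most $K$.

## 3. From Distortion to Completeness

### 3.1. Adders

We show that large distortion always has the same cause as in the example of shears.

**Definition 3.1.** An **$\eta$-adder** of arity $r$ is a sheaf with terminals $t_1,\dots,t_r$, a unit vector $w$ in the target of $B$, and vectors $u^1,\dots,u^r$ in the total space, such that:

1. $B^*w$ vanishes outside the terminals;
2. $u^i$ vanishes at $t_j$ for $j\ne i$;
3. $\langle w,Bu^i\rangle=1$ and $\|Bu^i-w\|\le\eta$.

**Lemma 3.2.** *(a) If $K\ge4$ and the inequality $\mathcal E_T\le K\sum_{t\in T}\mathcal E_{T\setminus t}$ fails, then the sheaf is a $2K^{-1/2}$-adder with terminals $T$.*

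*(b) An $\eta$-adder of arity $3$ has distortion at least $1/(8\eta^2)$.*

*Proof.* (a) Take a violating vector with $\mathcal E_T=1$, and let $x$ be an extension of least energy. Then $w=Bx$ is a unit vector and $B^*w=Lx$ vanishes outside $T$. For each $i$ there is an $x^i$ that agrees with $x$ on $T\setminus t_i$ and has $\|Bx^i\|<K^{-1/2}$. Put
$$c_i=1-\langle w,Bx^i\rangle\ge\tfrac12,\qquad u^i=(x-x^i)/c_i .$$
Then $w-Bu^i$ is $1/c_i$ times the component of $Bx^i$ orthogonal to $w$, which gives (3).

(b) Every $y$ that agrees with $u^1$ on $T$ has $\langle w,By\rangle=1$, so $\mathcal E_T(u^1)\ge1$. On the three pairs of terminals, $u^1$ agrees with $0$, $u^1-u^2$ and $u^1-u^3$ respectively. Their energies sum to at most $8\eta^2$. ∎

The terminals of an adder may have different sorts, so they cannot yet be wired to one another. Four copies remove this difficulty.

**Lemma 3.3.** *From four copies of an $\eta$-adder of arity $r\ge3$ one can glue a sheaf, the **gate**, with four ports $p_{ij}$ ($i,j\in\{0,1\}$) of one sort. There are a functional $\varphi$ and a vector $u$ on that stalk with $\varphi(u)=1$, and a unit vector $w'$, with the following properties. Write $\sigma(\xi)=\xi_{00}-\xi_{01}-\xi_{10}+\xi_{11}$.*

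*(a) For every $x$ we have $\langle w',Bx\rangle=\sigma(\xi)/2$, where $\xi_{ij}=\varphi(x_{p_{ij}})$.*

*(b) For every $\xi\in\mathbb R^4$ there is an $x$ with $x_{p_{ij}}=\xi_{ij}u$ and $\|Bx-\tfrac12\sigma(\xi)w'\|\le6\eta\|\xi\|_\infty$.*

*Proof.* Index the copies by $(i,j)$, and let $p_{ij}$ be the first terminal of copy $(i,j)$. Glue copies with the same $i$ at $t_2$. Glue copies with the same $j$ at each of $t_3,\dots,t_r$. Let $\varphi=\langle(B^*w)_{t_1},\cdot\rangle$ and $u=u^1_{t_1}$, and let $w'$ equal $(-1)^{i+j}w/2$ on copy $(i,j)$. The contributions to $B^*w'$ cancel at the glued terminals, which proves (a).

For (b), put
$$y_i=-\tfrac12(\xi_{i0}+\xi_{i1}),\qquad z_j=\tfrac14\textstyle\sum_{k,l}\xi_{kl}-\tfrac12(\xi_{0j}+\xi_{1j}).$$
These have modulus at most $\|\xi\|_\infty$, and $\xi_{ij}+y_i+z_j=(-1)^{i+j}\sigma(\xi)/4$. On copy $(i,j)$ take $x=\xi_{ij}u^1+y_iu^2+z_ju^3$. This respects the gluing, and the error on each copy is at most $3\eta\|\xi\|_\infty$. ∎

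**Corollary 3.4.** *Suppose that $K_{4s}(\mathcal C)<\infty$. For every $\mathcal C$-sheaf with at most $s$ edges and every $T$ with $2\le|T|\le2s$, we have $\mathcal E_T\le C\sum_{S\subset T,|S|=2}\mathcal E_S$, where $C$ depends only on $s$ and $K_{4s}(\mathcal C)$.*

*Proof.* Identifying $p_{01}$ with $p_{10}$ turns the gate into a $12\eta$-adder of arity $3$. By the two parts of Lemma 3.2, it follows that $\mathcal E_T\le K'\sum_t\mathcal E_{T\setminus t}$ whenever $|T|\ge3$, with $K'=5000\max(1,K_{4s}(\mathcal C))$. Now induct on $|T|$. ∎

### 3.2. Encoding a Linear System

Expanding integer coefficients in binary, one short equation at a time, follows [KZ]. The additional point is that we need not control anything in the stalks besides the functional $\varphi$.

**Proposition 3.5.** *There is an absolute constant $c_0$ such that, given an $R^{-c_0}$-adder of arity $3$ with $s$ edges, the reduction in Definition 2.2 can be carried out with $s\nu\log R$ in place of $\nu\log R$. If the adder has $\|B\|,\|u^i\|\le R^{O(1)}$, then the resulting systems have condition number $R^{O(1)}$.*

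*Proof.* Create a reference vertex $0$ and a vertex $j$ for each column of $A$, all of the sort of the ports. At any vertex $v$ of this sort, put $\xi_v=\varphi(x_v)-\varphi(x_0)$.

Horner's rule on binary digits evaluates a row $A_i\xi$ with $\nu_i$ nonzero entries in $\ell=O(\nu_i\log R)$ steps. It starts from $y_0=0$, and each step is either $y_k=2y_{k-1}$ or $y_k=y_{k-1}\pm\xi_j$. Represent $y_1,\dots,y_{\ell-1}$ by new vertices, and both $y_0$ and $y_\ell$ by the vertex $0$.

The residual $\rho_k$ of step $k$ has the form $\sigma$ in four vertices, with repetitions and the vertex $0$ allowed. Attach a gate to these four vertices. Telescoping gives
$$\sum_kc_k\rho_k=-A_i\xi,$$
where $c_k\le2R$ is $2$ raised to the number of doublings after step $k$. As the $y_k$ vary, this is the only constraint on the $\rho_k$. Hence the minimum of $\sum\rho_k^2$ is $(A_i\xi)^2/\sum c_k^2$. Give each gate of this row the weight $4\sum c_k^2$.

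By Lemma 3.3(a), the resulting sheaf satisfies $\mathcal E(x)\ge\|A\xi\|^2$ for all $x$. Define $f$ by $\langle f,x\rangle=\langle c,A\xi\rangle$. Then
$$\Phi(x):=\mathcal E(x)+\alpha\|x\|^2-2\langle f,x\rangle\ \ge\ \|A\xi-\Pi c\|^2-\|\Pi c\|^2. \tag{1}$$

For an upper bound on $\min\Phi$, take $x_0=0$, $\xi=A^+c$ and the minimising values of the $y_k$. All these numbers have modulus at most $R^{O(1)}\|\Pi c\|$. Fill in the gates by Lemma 3.3(b); the errors are orthogonal to $w'$ by part (a). With $\eta=R^{-c_0}$ and $\alpha=\eta^2/\max_i\|u^i\|^2$, this gives
$$\min\Phi\le-\|\Pi c\|^2+R^{O(1)}\eta^2\|\Pi c\|^2\le-\tfrac78\|\Pi c\|^2$$
once $c_0$ is large.

A solution $\tilde x$ of accuracy $1/4$ has $\Phi(\tilde x)-\min\Phi\le\frac1{16}|\min\Phi|$, and $|\min\Phi|\le\|\Pi c\|^2$ by (1). So (1) gives $\|A\tilde\xi-\Pi c\|\le\frac12\|\Pi c\|$. Replace $c$ by $c-A\tilde\xi$ and repeat. The bound on the condition number follows from the choice of the weights and of $\alpha$. ∎

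**Corollary 3.6.** *If $K_s(\mathcal C)=\infty$ for some $s$, then $\mathcal C$ is complete. If $\mathcal C$ is also semialgebraic, the systems produced have condition number $R^{O(1)}$.*

*Proof.* Lemma 3.2(a) supplies $\eta$-adders with at most $s$ edges for every $\eta>0$. For a semialgebraic class, the infimum of $\|B\|+\max\|u^i\|$ over these adders is a semialgebraic function of $\eta$. Such a function is $\eta^{-O(1)}$ as $\eta\to0$ [BCR, §2.6]. ∎

## 4. From Bounded Distortion to a Subquadratic Solver

Assume that $\mathcal C$ is closed and that $K_{8d+4}(\mathcal C)<\infty$. We first eliminate a fixed fraction of the vertices, while comparing the old and new energies edge by edge.

**Lemma 4.1.** *Given forms $M_1,\dots,M_k$ in dimension at most $d$ with positive definite sum, one can select at most $d$ of them, in $O(k)$ operations, whose sum $D$ satisfies $M_j\le d^24^dD$ for all $j$.*

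*Proof.* Write each $M_j$ as a sum of at most $d$ squares of functionals. Choose a basis among these functionals, each time taking one farthest from the span of its predecessors. Select the forms from which the basis came. Every functional has coefficients of modulus at most $1$ in the unnormalised Gram–Schmidt vectors of this basis. By back substitution, its coefficients in the basis itself have modulus at most $2^d$. ∎

**Proposition 4.2.** *Consider a $\mathcal C$-sheaf with vertex set $U$ and positive definite energy. In linear time one can compute:*

- *a set $F\subset U$ with $|F|\ge|U|/(8d+2)$;*
- *for each $v\in F$, a **pivot** $p_v(x)=D_v(x_v-\psi_vx)$, where $D_v$ is positive definite and the linear map $\psi_v$ depends on at most $d$ vertices, all outside $F$;*
- *a $\mathcal C$-sheaf on $U\setminus F$ with positive definite energy, whose edges are at most $2d^2$ **children** of each old edge.*

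*Moreover:*

*(a) each pivot and each child is at most a sum of $2d+1$ or fewer old edge forms;*

*(b) each old edge form is $\lesssim$ the sum of its children and of the pivots at its endpoints in $F$.*

*Proof.* For an edge $e$ at $v$, let $M_{e,v}$ be the restriction of $q_e$ to vectors supported at $v$. Apply Lemma 4.1 to these forms, obtaining a set $J_v$ of at most $d$ edges and their sum $D_v$. Call the other endpoints of these edges the *parents* of $v$.

The graph joining vertices to their parents has at most $d|U|$ edges, so half of its vertices have degree at most $4d$. Choose an independent set $F$ greedily among them. For $v\in F$, complete the square in $x_v$:
$$\sum_{e\in J_v}q_e(x)=D_v(x_v-\psi_vx)+(\text{a form in the parents of }v).$$
This defines $p_v$.

For an edge $e$, let $\Gamma_e$ be the subsheaf consisting of $e$ and the sets $J_v$ for its endpoints $v\in F$. It has at most $2d+1$ edges. Its only vertices in $F$ are endpoints of $e$, and the set $T_e$ of its other vertices has at most $2d$ elements. The children of $e$ are the reductions of $\Gamma_e$ onto the pairs in $T_e$. If $|T_e|=1$ we take the reduction onto $T_e$, and if $T_e$ is empty there are no children. The children lie in $\mathcal C$ because it is closed, and (a) is immediate.

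For (b), fix $x$. Let $z$ minimise the energy of $\Gamma_e$ among vectors that agree with $x$ on $T_e$, and let $\gamma$ be the minimum. By Corollary 3.4, $\gamma$ is $\lesssim$ the sum of the children at $x$. At an endpoint $v\in F$ we have $\psi_vz=\psi_vx$, so $D_v(z_v-\psi_vx)\le\gamma$. Since $M_{e,v}\lesssim D_v$,
$$q_e(x)\lesssim q_e(z)+\sum_vD_v(x_v-z_v)\lesssim\gamma+\sum_vp_v(x),$$
where the sums run over the endpoints of $e$ in $F$.

Finally, if the new energy vanishes at a vector, extend that vector by $x_v=\psi_vx$. By (b) the old energy vanishes, so the vector is zero. ∎

Iterating loses a constant factor in each round, and an edge may be charged by many pivots. We therefore stop early and count outlying eigenvalues, as Spielman and Woo [SW] did for spanning tree preconditioners.

**Theorem 4.3.** *Let $\mathcal C$ be a closed class. If $K_{8d+4}(\mathcal C)=\infty$, then $\mathcal C$ is complete. Otherwise there are $\delta>0$ and a deterministic algorithm that solves $\mathcal C$ in $O(m^{2-\delta}\log(1/\varepsilon))$ operations, independently of $\alpha$ and of the weights.*

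*Proof.* The first assertion is Corollary 3.6. For the second, absorb $\alpha I$ into the sheaf as loops. Then $L\ge\alpha I$ and there are at most $m$ vertices.

Apply Proposition 4.2 a total of $h$ times. The surviving set $U_h$ has at most $\theta^hm$ vertices, where $\theta=1-1/(8d+2)$. Put $Z=C^h$ for a sufficiently large constant $C$. The construction takes $O(mZ)$ operations, and iterating (a) and (b) gives the following.

- **(A)** Each pivot is at most the sum of a list of at most $Z$ original edge forms.
- **(B)** Each original edge form is at most $Z$ times the sum of a list of at most $Z$ pivots and final edge forms.

Lists may contain repetitions. Define the preconditioner
$$P(x)=\sum_{v\notin U_h}p_v(x)+\alpha\sum_{v\in U_h}\|x_v\|^2 .$$
The substitution $x_v\mapsto x_v-\psi_vx$ is block triangular in the order of elimination, with at most $d+1$ blocks in each row. Hence $P$ is positive definite and $P^{-1}$ can be applied in $O(m)$ operations.

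We now locate the eigenvalues of $P^{-1}L$. By (A) we have $P\le2mZL$, so they are all at least $1/(2mZ)$.

At most $m/Z^6$ original edges occur more than $Z^7$ times in the lists (A). On the subspace where their forms vanish, $P\le2Z^7L$. By the Courant–Fischer theorem, at most $2dm/Z^6$ eigenvalues lie below $1/(2Z^7)$.

At most $m/Z$ pivots occur more than $Z^2$ times in the lists (B). On the subspace where these pivots vanish and $x=0$ on $U_h$, we have $L\le Z^3P$. So at most $d(m/Z+\theta^hm)$ eigenvalues exceed $Z^3$.

By Theorem A.1, preconditioned conjugate gradients needs
$$O\Big(\theta^hm+\frac mZ+Z^5\Big(\log\frac1\varepsilon+\frac m{Z^6}\log(2mZ)\Big)\Big)$$
iterations, each costing $O(m)$. Take the largest $h$ with $Z\le m^{1/6}$. The theorem follows with $\delta=\min\{1/7,\ \log(1/\theta)/(6\log C)\}$. ∎

Since $K(\overline{\mathcal C})=K(\mathcal C)$, this proves Theorem (I).

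## 5. Classification of Surjective Classes

A class is **surjective** if each of its types is $\|ax-by\|^2$ with both $a$ and $b$ onto. This includes representations by surjective maps and all graphs with matrix weights. A *similarity* is a positive multiple of a bijective linear isometry.

**Definition 5.1.** A class is **block conformal** if there are decompositions $V_i=\bigoplus_\beta V_\beta$, and an inner product on each block, such that every type in the class satisfies
$$q(x,y)\approx\sum_kw_k\|x_{\beta_k}-g_ky_{\gamma_k}\|^2 \tag{2}$$
with uniform constants. Here $w_k>0$, the blocks $\beta_k$ are distinct, the blocks $\gamma_k$ are distinct, and each $g_k:V_{\gamma_k}\to V_{\beta_k}$ is a similarity. These data may depend on $q$.

### 5.1. Block Conformal Classes

Call a sheaf *isotropic* if every edge other than a loop has the form $w\|x\|^2-2\langle x,Cy\rangle+w'\|y\|^2$ with $\|C\|^2\le ww'$. Loops may carry any form. The next lemma adapts [SHN, Proposition 6.9] to vertices with loops, so that it can be iterated. Compare the closure of block diagonally dominant matrices under Schur complements [KLPSS].

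**Lemma 5.2.** *Every Kron reduction of an isotropic sheaf is the energy of an isotropic sheaf.*

*Proof.* It suffices to eliminate one vertex. Let its loops sum to $N$, and let its other edges have data $(w_i,C_i,w_i')$ and far endpoints $y_i$. An edge with $w_i=0$ is a loop at its far endpoint, so assume that all $w_i>0$ and that there is at least one edge. Put $W=\sum w_i$ and $H=N+WI$. Elimination replaces these edges by
$$\frac12\sum_{i,j}\Big[\frac{w_jw_i'}W\|y_i\|^2-2\langle C_iy_i,H^{-1}C_jy_j\rangle+\frac{w_iw_j'}W\|y_j\|^2\Big].$$
Since $\|C_i^*H^{-1}C_j\|^2\le w_iw_i'w_jw_j'/W^2$, each bracket is an isotropic edge or a loop. ∎

**Proposition 5.3.** *A block conformal class satisfies condition (3) of Theorem (II). A randomised algorithm solves it in $O(m\log^{O(1)}(m\kappa)\log(1/\varepsilon))$ operations, where $\kappa=2+\|L\|/\alpha$.*

*Proof.* Split each vertex into its blocks. Replace each edge by the right side of (2), and each $\|x_v\|^2$ by $\sum_\beta\|x_\beta\|^2$. The result is an isotropic sheaf whose energy is $\approx\mathcal E$. Reduction preserves $\approx$, so Lemma 5.2 gives (3) once the blocks are regrouped into vertices.

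The replacement takes $O(1)$ operations per edge. Indeed, the kernel of $q$ determines the $\beta_k,\gamma_k,g_k$, and we may take $w_k$ to be the value of $q$ at a unit vector of $V_{\beta_k}$. Let $\tilde L\approx L+\alpha I$ be the resulting matrix.

Form a scalar matrix $M$ by replacing each edge $w\|x_u-gx_v\|^2$ with $u\neq v$ by $w(\xi_u-\|g\|\xi_v)^2$, discarding the loops and adding $\alpha I$. Then $\tilde L_{uu}\ge M_{uu}I$ and $\|\tilde L_{uv}\|\le-M_{uv}$ for $u\ne v$. By Theorem A.2, compute $h$ with $\|Mh-\mathbf 1\|_\infty<1$. Then $Mh$ is entrywise positive, and so is $h$, since $M^{-1}$ is entrywise nonnegative.

Scaling block $u$ by $h_u$ now makes $\tilde L$ block diagonally dominant. After padding the blocks to equal size, Theorem A.3 solves systems in $\tilde L$. Use this solver as a preconditioner in Richardson iteration. ∎

### 5.2. Distributive Families of Forms

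The *parallel sum* [AD] of two forms is $(P:A)(x)=\min_z[P(x-z)+A(z)]$. For positive definite forms it equals $(P^{-1}+A^{-1})^{-1}$.

Put $n=d^2+1$. Call a nonempty family $\mathcal P$ of positive definite forms **distributive** if it is closed under positive multiples and parallel sums, and if for some $K\ge1$
$$P:(A_1+\dots+A_k)\le K\sum_{j=1}^k(P:A_j)\qquad(P,A_j\in\mathcal P,\ k\le n). \tag{3}$$
A distributive lattice of subspaces consists of coordinate subspaces in some basis. We need a metric version of this classical fact.

**Lemma 5.4.** *If $\mathcal P$ is a distributive family on $V$ with $\dim V\le d$, then there is a basis $(\varphi_k)$ of $V^*$ such that every $M\in\mathcal P$ satisfies $M\approx\sum_km_k\varphi_k^2$ for some $m_k>0$. The constants depend only on $K$ and $d$.*

*Proof.* Put $C_0=(2Kn)^d$. We first find a projection $\pi$ of rank one such that
$$M(\pi y)\le dC_0\,M(y)\qquad(M\in\mathcal P,\ y\in V). \tag{4}$$
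For a single $M$, such projections form a compact set. We may therefore assume that $\mathcal P$ is generated by finitely many forms under multiples and parallel sums. Its members of trace $1$ then form a compact set. Let $P$ be one of least determinant.

*Claim: if $P\le A_1+\dots+A_k$ with $A_j\in\mathcal P$ and $k\le n$, then $P\le C_0A_j$ for some $j$.*

Indeed, (3) gives $P/2\le K\sum(P:A_j)$. So some $P'=P:A_j$ has trace at least $1/(2Kn)$, and minimality gives $\det P'\ge C_0^{-1}\det P$. Since $P'\le P$, the eigenvalues of $P^{-1}P'$ are at most $1$. Each is therefore at least $C_0^{-1}$, and $P\le C_0P'\le C_0A_j$.

Now use $P$ as the inner product, and let $\mathcal P_1$ be the compact set of members with least eigenvalue $1$. By Carathéodory's theorem, any element of its convex hull is a combination $\sum c_jM_j$ of at most $n$ members. If $\lambda$ is its least eigenvalue, the claim applied to $A_j=c_jM_j/\lambda$ gives $\lambda\le C_0$.

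By the minimax theorem there is a matrix $\rho\ge0$ of trace $1$ with $\operatorname{tr}(M\rho)\le C_0$ for all $M\in\mathcal P_1$. A top unit eigenvector $x$ of $\rho$ has $M(x)\le dC_0$ for all these $M$. The projection $\pi y=\langle x,y\rangle x$ then satisfies (4) on $\mathcal P_1$, and hence on $\mathcal P$.

Return to the full family, and let $\bar M(\bar y)=\min_tM(y+tx)$ be the quotient form on $V/\mathbb Rx$, where $x$ spans the image of $\pi$. By (4), both $\pi$ and $1-\pi$ are uniformly bounded in every $M$. Hence
$$M(y)\approx M(\pi y)+\bar M(\bar y).$$
The forms $\bar M$ are closed under multiples and parallel sums, because $\bar M^{-1}$ is a restriction of $M^{-1}$. Sums and parallel sums are monotone and act separately on direct summands, so the $\bar M$ inherit (3) with a larger constant. Induct on the dimension. ∎

### 5.3. Rigidity

Let $\mathcal C$ be surjective. The common kernel of all restriction maps at a sort is seen by no edge, so we split it off as a block of its own. We may thus assume that some finite sum $G_i$ of forms $a^*a$, over restriction maps $a$ at sort $i$, is positive definite.

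The bases of Lemma 5.4 need not be respected by the edges. The next result replaces them by decompositions that are respected exactly.

**Proposition 5.5.** *Suppose that each $V_i$ carries a distributive family $\mathcal P_i$, and that:*

*(a) $a^*a+tG_i\in\mathcal P_i$ for every restriction map $a$ at sort $i$ and every $t>0$;*

*(b) for every type $\|ax-by\|^2$ from $i$ to $j$, the sets $\{aM^{-1}a^*:M\in\mathcal P_i\}$ and $\{bM^{-1}b^*:M\in\mathcal P_j\}$ have the same closure.*

*Then $\mathcal C$ is block conformal.*

*Proof.* We work on $V_i^*$, with the family $\mathcal R_i=\{M^{-1}:M\in\mathcal P_i\}$. In the basis of Lemma 5.4,
$$R\Big(\sum c_k\varphi_k\Big)\approx\sum c_k^2R(\varphi_k)\qquad(R\in\mathcal R_i). \tag{5}$$

*Step 1: cells.* Write $\chi\preceq\psi$ if $R(\chi)\le CR(\psi)$ for all $R\in\mathcal R_i$, with $C$ independent of $R$. Call a subspace *lower* if it contains, along with any $\psi$, every $\chi\preceq\psi$. By (5), a lower subspace is spanned by basis elements.

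The lower subspaces $S_k=\{\chi:\chi\preceq\varphi_k\}$ will be called *cells*. Every lower subspace is the sum of the cells that it contains. For a lower subspace $S$, let $S^-$ be the sum of its proper lower subspaces. If $S$ is a cell, then $S^-$ is spanned by those $\varphi_l\in S$ with $S_l\ne S$. Thus the cells are exactly the lower subspaces with $S^-\ne S$.

On a cell $S=S_k$ we have $R(\varphi_l)\lesssim R(\varphi_k)$ for all $\varphi_l\in S$, and $R(\varphi_l)\approx R(\varphi_k)$ if also $\varphi_l\notin S^-$. So (5) gives
$$R(\chi)\gtrsim\|R|_S\|\cdot\operatorname{dist}(\chi,S^-)^2\qquad(\chi\in S). \tag{6}$$
This inequality persists for limits of the forms $R|_S$.

*Step 2: edges match cells.* As $t\to0$, the form $(a^*a+tG_i)^{-1}$ stays bounded exactly on $\operatorname{im}a^*$. By (a), this image is therefore lower, and so is $\operatorname{im}b^*$. Since $a^*$ and $b^*$ are injective, each edge type defines an isomorphism
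$$\tau:\operatorname{im}b^*\to\operatorname{im}a^*,\qquad\tau(b^*\zeta)=a^*\zeta .$$
By (b), it identifies the closures of the restricted families $\mathcal R_j$ and $\mathcal R_i$. Hence $\tau$ and $\tau^{-1}$ preserve $\preceq$. They send cells to cells, and $\tau(S^-)=(\tau S)^-$.

*Step 3: holonomy is conformal.* Fix a cell $S$. Let $H$ be the group of automorphisms of $S$ obtained by composing the maps $\tau^{\pm1}$ along closed chains of cells. Each $g\in H$ preserves $S^-$ and so induces a map $\bar g$ on $S/S^-$.

Fix $R_0\in\mathcal R_i$. By Step 2, the form $R_0\circ g$ is a limit of forms $R|_S$. So (6) gives
$$\|g\chi\|\gtrsim\|g\|\operatorname{dist}(\chi,S^-),$$
and hence $\|\bar g^{-1}\|\lesssim1/\|g\|$. The same bound for $g^{-1}$ reads $\|\bar g\|\lesssim1/\|g^{-1}\|$. Since $\|\bar g\|\|\bar g^{-1}\|\ge1$, we conclude that $\|g\|\|g^{-1}\|\lesssim1$.

After scaling its elements to have determinant $\pm1$, the group $H$ is therefore bounded, and so it preserves an inner product on $S$. Transport this inner product to every cell connected to $S$ by a chain, and treat the other components in the same way. Every $\tau$ now restricts to a similarity on each cell in its domain.

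*Step 4: blocks.* Let $W_S$ be the orthogonal complement of $S^-$ in $S$ for this inner product. Then $\tau W_S=W_{\tau S}$. By induction on dimension, each lower subspace is the sum of the $W_S$ over the cells that it contains. The sum is direct, because $\dim W_S$ is the number of indices $l$ with $S_l=S$.

For each cell $S$ choose $k$ with $S_k=S$, and put $r_S=R(\varphi_k)$. Let $\tilde R(\chi)=\sum_Sr_S\|\chi_S\|^2$, where $\chi_S$ is the component of $\chi$ in $W_S$. Since $W_S\subset S$, we have $R\lesssim\tilde R$. Conversely, $\varphi_k$ has components only in cells $S\subset S_k$, and these satisfy $r_S\lesssim R(\varphi_k)$. Thus $\tilde R(\varphi_k)\lesssim R(\varphi_k)$, and (5) gives $\tilde R\lesssim R$.

Dually, $V_i=\bigoplus_SW_S^*$, and each $M\in\mathcal P_i$ is $\approx\sum m_S\|x_S\|^2$, where $x_S$ denotes $x$ viewed as a functional on $W_S$. Letting $t\to0$ in (a), the same holds for $a^*a$, with $m_S>0$ exactly when $S\subset\operatorname{im}a^*$.

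Finally, given $y$, choose $x'$ with $ax'=by$. Then $\langle\tau\psi,x'\rangle=\langle\psi,y\rangle$ for $\psi\in\operatorname{im}b^*$. So $x'_{\tau S}=g_Sy_S$, where the similarity $g_S$ is the inverse transpose of $\tau|_{W_S}$. Therefore
$$\|ax-by\|^2=\|a(x-x')\|^2\approx\sum_{S\subset\operatorname{im}b^*}m_{\tau S}\|x_{\tau S}-g_Sy_S\|^2 .\qquad∎$$

### 5.4. Proof of Theorem (II)

Call a form $M$ on $V_i$ **realised** if $M(x-x')$ is the reduction of a $\mathcal C$-sheaf onto two terminals. We record four constructions.

- **(R1)** Realised forms are closed under positive multiples, sums and parallel sums, by rescaling and by gluing in parallel or in series.

- **(R2)** The form $a^*a$ is realised for each restriction map $a$. Indeed, as $b$ is onto, $\min_y\big(\|ax-by\|^2+\|ax'-by\|^2\big)=\frac12\|a(x-x')\|^2$.

- **(R3)** If $M$ is realised and positive definite on $V_j$, then $N=a^*(t^{-1}I+bM^{-1}b^*)^{-1}a$ is realised on $V_i$ for all $t>0$. To see this, attach an edge of weight $2t$ to each terminal $y,y'$ of a sheaf realising $M$. As $b$ is onto, translating $y$ and $y'$ together makes the two edge residuals opposite. The reduction is therefore $\min_z\big[t\|a(x-x')-bz\|^2+M(z)\big]=N(x-x')$.

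- **(R4)** Form a star whose three legs realise $P$, $A$ and $A'$. At the terminal values $(x,0,0)$, its three-terminal reduction is $P:(A+A')$, and its two-terminal reductions are $P:A$, $P:A'$ and $0$. If its distortion is at most $K$, then $P:(A+A')\le K(P:A+P:A')$.

Suppose that the stars in (R4) have bounded distortion, as they do when $K(\mathcal C)<\infty$. Let $\mathcal P_i$ consist of the positive definite realised forms on $V_i$. It is distributive by (R1) and repeated use of (R4). Hypothesis (a) of Proposition 5.5 follows from (R1) and (R2). For hypothesis (b), take $N$ as in (R3). As $a$ is onto,
$$a(N+t'G_i)^{-1}a^*\longrightarrow t^{-1}I+bM^{-1}b^*\qquad(t'\to0).$$
Letting $t\to\infty$ gives one inclusion of closures, and the other is symmetric. So $\mathcal C$ is block conformal, and (1) implies (2).

Proposition 5.3 gives (2) ⇒ (3) together with the solver, and Remark 2.4 gives (3) ⇒ (1). If $\mathcal C$ is not block conformal, then the stars in (R4) have unbounded distortion. They are $\overline{\mathcal C}$-sheaves with three edges, so $\overline{\mathcal C}$ is complete by Corollary 3.6. ∎

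## 6. Structure Groups and Feature Selectors

### 6.1. Arbitrary Groups

For a subgroup $G\subset\mathrm{GL}_d(\mathbb R)$ and a set $\mathcal W$ of forms on $\mathbb R^d$, let $\mathcal C(G,\mathcal W)$ consist of the types $W(gx-y)$ with $g\in G$ and $W\in\mathcal W$.

**Theorem 6.1.** *The class $\mathcal C(G,\mathcal W)$ is either block conformal or complete. For $\mathcal W=\{I\}$, it is block conformal exactly when $G$ permutes the summands of a decomposition of $\mathbb R^d$ by similarities.*

*Proof.* The class is surjective, with $a=W^{1/2}g$ and $b=W^{1/2}$ viewed as maps onto $\operatorname{im}W$. The common kernel of these maps is $G$-invariant, so we may pass to the quotient by it.

Consider the positive definite forms that are nonnegative combinations of the $g^*Wg$, and let $\mathcal P$ consist of their finite parallel sums. Hypothesis (a) of Proposition 5.5 is clear, and (b) holds because $\mathcal P$ is $G$-invariant.

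By Carathéodory's theorem, applied to forms and to their inverses, each combination and each parallel sum needs at most $d^2$ terms. By (R1) and (R2), each member of $\mathcal P$ is then realised with at most $2d^4$ edges. The stars needed to derive (3) from (R4) have at most $s=2d^4(d^2+2)$ edges. If $K_s<\infty$, Proposition 5.5 applies. Otherwise Corollary 3.6 does.

For $\mathcal W=\{I\}$, comparing kernels in (2) shows that each $g$ permutes the blocks by similarities. The converse follows by expanding $\|gx-y\|^2$ in blocks, up to a fixed equivalence of norms. ∎

Together with Proposition 5.3, this proves Theorem (III).

**Example 6.2.** If $G$ permutes blocks by similarities, then each of its elements has a power that is diagonalisable over $\mathbb C$. Hence every group containing a nontrivial unipotent matrix gives a complete class. Examples are the rigid motions in homogeneous coordinates, the symplectic groups, and $\mathrm{SL}_n$ and $\mathrm O(n,1)$ for $n\ge2$. These groups are semialgebraic, so the hard instances are polynomially conditioned.

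### 6.2. Finitely Many Edge Maps

With finitely many edge types, an adder may have to grow as its error shrinks. We do not determine this growth in general, but it is logarithmic in the irreducible case.

**Theorem 6.3.** *Let a finite set $\Sigma\subset\mathrm{GL}_d(\mathbb R)$ generate an irreducible group $G$, and let $\mathcal C=\{\|gx-y\|^2:g\in\Sigma\}$. Either $\mathcal C$ is block conformal, or the reduction in Definition 2.2 can be carried out with $\nu\log^2R$ in place of $\nu\log R$ and with condition number $R^{O(1)}$.*

*Proof.* For a subspace $X$ put $F_{X,t}(x)=\operatorname{dist}(x,X)^2+t\|x\|^2$. Call $X$ *accessible* if, uniformly for $0<t\le1/2$, a form $\approx F_{X,t}$ is realised with $O(\log(1/t))$ edges whose weights lie between $t^{O(1)}$ and $t^{-O(1)}$. Any two subspaces are coordinate subspaces in a common basis, so
$$F_{X,t}+F_{Y,t}\approx F_{X\cap Y,t},\qquad F_{X,t}:F_{Y,t}\approx F_{X+Y,t}.$$
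The accessible subspaces therefore form a lattice. It contains $0$ and $\mathbb R^d$, since $I$ is realised.

Let $g\in G$, and let $r>0$ differ from the moduli of its eigenvalues. The *slow subspace* $X$ of $(g,r)$ is the invariant subspace belonging to the eigenvalues of modulus less than $r$. For suitable $\ell=O(\log(1/t))$, the form $N(x)=r^{-2\ell}\|g^\ell x\|^2$ is at most $tI$ on $X$ and at least $I$ on the invariant complement. Hence $(N:I)+tI\approx F_{X,t}$. Starting from $I$, apply (R3) along a word for $g^\ell$ with weights $e^{C\ell}$, where $C$ is a large constant. After rescaling, this realises $N$ within a factor of $2$. So slow subspaces are accessible.

Let $\Lambda$ be the lattice generated by the slow subspaces. It is $G$-invariant. If it is not distributive, then it contains $X,Y,Y'$ with $X+(Y\cap Y')\subsetneq(X+Y)\cap(X+Y')$. The corresponding star in (R4) has distortion $\gtrsim1/t$, so it is an $O(\sqrt t)$-adder with $O(\log(1/t))$ edges. Each $u^i$ vanishes at a terminal and has bounded energy. Propagating along the invertible edges gives $\|u^i\|\le t^{-O(1)}$, and Proposition 3.5 applies.

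Suppose instead that $\Lambda$ is distributive. Its atoms are then linearly independent, and $G$ permutes them. By irreducibility the action is transitive, the atoms span $\mathbb R^d$, and the stabiliser $H$ of an atom $X$ acts irreducibly on $X$. The eigenvalues on $X$ of any $h\in H$ have a common modulus, since otherwise a slow subspace would meet $X$ in a proper nonzero subspace.

After scaling to determinant $\pm1$, the group $H|_X$ therefore has bounded traces. The algebra that it spans is simple, so the trace pairing on this algebra is nondegenerate, and the scaled group is bounded. It preserves an inner product on $X$, which we transport to the other atoms. This makes $\mathcal C$ block conformal. ∎

### 6.3. Remarks on Feature Selection

The two representations that [SHN, §3] attaches to a feature selector fall on opposite sides of the dichotomy. Let $\pi_\sigma$ be the projection onto the features selected at $\sigma$, and eliminate the outer vertices of the florets.

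An edge $\sigma\to\tau$ of the *combined* representation then contributes
$$\|\pi_\tau x_\sigma-x_\tau\|^2+\tfrac12\|x_\sigma-\pi_\tau x_\sigma\|^2 .$$
This is within a factor of $2$ of the isotropic form $\|x_\sigma-x_\tau\|^2$. By Lemma 5.2, every further reduction is within a factor of $2$ of a sheaf Laplacian, whatever the selector.

In the *mixed* representation the first term becomes $\|\pi_\sigma x_\tau-x_\sigma\|^2$. Suppose that there are no triple overlaps, that each member of the cover selects the same plane, and that each pairwise overlap selects one of three fixed lines in that plane. Eliminating an overlap leaves $\frac12\|\pi_\sigma(x_\tau-x_{\tau'})\|^2$. The three kernels cannot all be sums of blocks of a plane, so this class is complete by Theorem 6.1 once weights are allowed. After a change of basis it is the two-commodity class of [KZ].

## Appendix A. Known Results on Linear Solvers

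Accuracy is measured in the matrix norm, as in §2.

**Theorem A.1** (see [AL]). *Let $L$ and $P$ be positive definite, and let $0<\mu\le\lambda_+$ and $0<\lambda_-<\lambda_+$. Suppose that all eigenvalues of $P^{-1}L$ are at least $\mu$, at most $k_-$ lie below $\lambda_-$, and at most $k_+$ lie above $\lambda_+$. Then preconditioned conjugate gradients reaches accuracy $\varepsilon$ within*
$$k_++O\Big(\sqrt{\lambda_+/\lambda_-}\,\big(\log(1/\varepsilon)+k_-\log(2\lambda_+/\mu)\big)\Big)$$
*iterations.*

Indeed, multiply a Chebyshev polynomial for $[\lambda_-,\lambda_+]$ by $1-\lambda/\lambda_i$ for each outlier $\lambda_i$. On that interval, such a factor has modulus at most $1$ for a large outlier and at most $\lambda_+/\mu$ for a small one.

**Theorem A.2** ([DS, §4]). *Let $M=AA^*$ be positive definite with nonpositive off-diagonal entries, where $A$ is given and has $m$ columns with at most two nonzero entries each. Given bounds of ratio $\kappa$ on its extreme eigenvalues, systems in $M$ can be solved to accuracy $\varepsilon$ in expected time $O(m\log^{O(1)}(m\kappa/\varepsilon))$.*

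**Theorem A.3** ([KLPSS, Theorem 1.2]). *Let $M$ be positive definite with $m$ nonzero blocks of fixed size, and suppose that $M_{uu}\ge\big(\sum_{v\ne u}\|M_{uv}\|\big)I$ for all $u$. A randomised algorithm solves systems in $M$ to accuracy $\varepsilon$ in time $O(m\log^{O(1)}m\,\log(1/\varepsilon))$.*

## References

[AD] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26, 1969.

[AL] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[BCR] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BP] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.

[DKPZ] M. Ding, R. Kyng, M. Probst Gutenberg and P. Zhang. Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. arXiv:2202.05011.

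[DS] S. I. Daitch and D. A. Spielman. Faster lossy generalized flow via interior point algorithms. arXiv:0803.0988.

[HG] J. Hansen and R. Ghrist. Toward a spectral theory of cellular sheaves. arXiv:1808.01513.

[K] J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101.

[KLPSS] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. arXiv:1512.01892.

[KZ] R. Kyng and P. Zhang. Hardness results for structured linear systems. arXiv:1705.02944.

[SHN] O. Sumray, H. A. Harrington and V. Nanda. Quiver Laplacians and feature selection. arXiv:2404.06993.

[ST] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35, 2014.

[SW] D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.

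[TZ] J. Thapper and S. Živný. The complexity of finite-valued CSPs. arXiv:1210.2987.
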